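# Only the Logit Link Makes Every Proper Loss Consistent for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Which links can be composed with an arbitrary strictly proper loss to give a consistent pairwise ranking surrogate? Menon and Williamson (2014) proved that the Bayes-optimal pair-scorer is decomposable exactly for scaled logit links. They deduced consistency for these links and left the others open. We show that the logit is necessary for this consistency guarantee itself, and we extend the characterisation to the p-norm push for every p ≥ 1. Under the logit link, we determine the Bayes-optimal push scorers and prove a distribution-free regret bound for every continuous strictly proper loss. The loss need not be convex, symmetric or differentiable, and the support need not be finite. Under every other link, a dense set of strictly proper losses is inconsistent on distributions with at most four points. When p > 1, an *open and dense* set of losses has Bayes-optimal scorers that put two instances in strictly the wrong order.

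**Keywords:** Bipartite ranking, p-norm push, link functions, proper losses, consistency

## 1. The choice of link in bipartite ranking

In bipartite ranking, one uses binary labelled data to learn a real-valued *scorer* that places positive instances above negative ones. Performance is commonly measured by the area under the ROC curve (AUC). Training commonly minimises a surrogate loss of the score difference between a positive and a negative instance. Averaging this loss over pairs gives the *bipartite risk*. Averaging over positives, raising to a power $p$, and then averaging over negatives gives the *p-norm push* of Rudin (2009), which emphasises the top of the list.

A large family of surrogates arises by composing a strictly proper loss with a link function. Menon and Williamson (2014, Proposition 8) showed that, for the bipartite risk, the best function of a pair of instances is always a difference of scores if and only if the link is a scaled logit. They obtained the optimal scorers and a regret bound for every loss with such a link. This left two questions. First, does their consistency guarantee need the logit, or is it only the proof that does? Second, what happens for the push? There they found the optimal surrogate scorer only for exponential loss on a finite support.

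In this paper, we answer both questions. Our main result (Proposition 9) says that for any convex, smooth, strictly increasing push, four properties of a link are equivalent: being a scaled logit; decomposability; a regret bound for every loss; and consistency on some open set of losses. The failure of other links can be severe. With the probit link, a Bayes-optimal scorer for the ordinary bipartite risk can have AUC close to $1/2$ while the best AUC is close to $1$.

After fixing definitions (§2) and risks (§3), we treat the logit link (§4) and then all other links (§5). We combine the two analyses in §6. The remaining proofs are in the appendices.

## 2. Preliminary definitions

### 2.1. Notation and scorers

Let $\sigma(v)=1/(1+e^{-v})$ and $\mathbb R_+=[0,\infty)$. A *scorer* on a measurable space $\mathcal X$ is a measurable $s:\mathcal X\to\mathbb R$, and a *pair-scorer* is a measurable $t:\mathcal X\times\mathcal X\to\mathbb R$. We write $\mathrm{Diff}(s)(x,x')=s(x)-s(x')$, and call pair-scorers of this form *decomposable*.

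### 2.2. Links and loss functions

A *link* is a continuous increasing bijection $\Psi:(0,1)\to\mathbb R$. (Decreasing links reduce to this case by negating scores.) We describe it through
$$\Lambda=\sigma^{-1}\circ\Psi^{-1},$$
and call it a *logit link* if $\Lambda(v)=av$ for some $a>0$.

Let $\mathcal L(\Psi)$ be the set of continuous *strictly proper composite* losses with link $\Psi$. These are the pairs $\ell$ of continuous functions $\ell_1,\ell_{-1}:\mathbb R\to\mathbb R_+$ such that, for each $\eta\in(0,1)$, the function $\eta\ell_1+(1-\eta)\ell_{-1}$ is uniquely minimised at $\Psi(\eta)$. We give $\mathcal L(\Psi)$ the topology of uniform convergence on $\mathbb R$.

The members of $\mathcal L(\Psi)$ are exactly the losses
$$\ell_1(v)=b_1+\int_v^\infty d\mu,\qquad \ell_{-1}(v)=b_{-1}+\int_{-\infty}^v e^{\Lambda}\,d\mu, \tag{1}$$
where $b_{\pm1}\ge0$, and $\mu$ is an atomless measure that charges every open interval and makes both integrals finite. This is the classical integral representation (Schervish, 1989; Reid and Williamson, 2010). In our setting it follows by taking Riemann–Stieltjes sums in the properness inequalities
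$$e^{\Lambda(u)}(\ell_1(u)-\ell_1(v))<\ell_{-1}(v)-\ell_{-1}(u)<e^{\Lambda(v)}(\ell_1(u)-\ell_1(v))\qquad(u<v).$$
When $\mu$ has a density $k$, we call $k$ the *weight* of $\ell$.

The *symmetrisation* $\phi(v)=\frac12(\ell_1(v)+\ell_{-1}(-v))$ is positive, continuous and strictly decreasing. For $r>0$, put
$$C_r(v)=r\phi(v)+\phi(-v)=\tfrac12[r\ell_1(v)+\ell_{-1}(v)]+\tfrac12[\ell_1(-v)+r\ell_{-1}(-v)]. \tag{2}$$
If $\Lambda$ is odd, both brackets are uniquely minimised at $v=\Lambda^{-1}(\log r)$. The margin loss $\phi(yv)$ then also belongs to $\mathcal L(\Psi)$.

### 2.3. Distributions

A distribution $D$ on $\mathcal X\times\{\pm1\}$ has base rate $\pi\in(0,1)$, positive and negative class conditionals $P$ and $Q$, and class probability $\eta(x)=\Pr[\mathsf Y=1\mid \mathsf X=x]$. We call $D$ *noisy* if $0<\eta<1$ almost surely. In that case we write
$$\rho=\log\frac{dP}{dQ}=\sigma^{-1}\circ\eta-\sigma^{-1}(\pi).$$
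An *$n$-point distribution* has $|\mathcal X|=n$ and all masses $P_i,Q_i$ positive. On such a space we write $s_i=s(i)$. A scorer is *normalised* if it vanishes at a designated point $0$.

## 3. Surrogate and target risks

### 3.1. Bipartite and push risks

A *push function* is a convex, strictly increasing, continuously differentiable $g:\mathbb R_+\to\mathbb R_+$. Thus $g'>0$ on $(0,\infty)$. The $(\ell,g)$-push risk of a pair-scorer (Menon and Williamson, 2014, §5.1) is
$$\mathbb L(t)=\mathbb E_{\mathsf X'\sim Q}\,g(F_t(\mathsf X')),\qquad F_t(x)=\tfrac12\,\mathbb E_{\mathsf X\sim P}\big[\ell_1(t(\mathsf X,x))+\ell_{-1}(t(x,\mathsf X))\big],$$
where $g(\infty)=\infty$. The bipartite risk is the case $g(u)=u$, and the p-norm push is the case $g(u)=u^p$.

For a scorer $s$, we write $\mathbb L(s)$ and $F_s$ for the quantities attached to $\mathrm{Diff}(s)$. Then
$$F_s(x)=\Phi_s(s(x)),\qquad \Phi_s(v)=\mathbb E_{\mathsf X\sim P}\,\phi(s(\mathsf X)-v).$$
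A scorer or pair-scorer is *Bayes-optimal* if it minimises $\mathbb L$ among objects of its kind. We set $\mathrm{regret}_{\ell,g}(s)=\mathbb L(s)-\inf_{s'}\mathbb L(s')$, with the infimum over scorers.

### 3.2. The AUC and the zero-one push

For an independent uniform variable $\xi$ on $[0,1]$, let
$$U_s(x)=P(s<s(x))+\xi\,P(s=s(x)).$$
Then $\mathrm{AUC}(s)=1-\mathbb E_Q U_s$, and the *zero-one push risk* is $\mathbb E_Q\, g(U_s)$. We denote the corresponding regrets by $\mathrm{regret}_{\mathrm{AUC}}$ and $\mathrm{regret}_{01,g}$.

This definition breaks ties at random. Replacing $\xi$ by $1/2$ would reward ties: for $p>1$, the constant scorer's risk $2^{-p}$ would beat the risk of about $1/(p+1)$ attained by a nearly constant, continuously distributed $\eta$.

By Lemma 10, the two regrets vanish on the same scorers, and $\mathrm{regret}_{01,g}\le g'(1)\,\mathrm{regret}_{\mathrm{AUC}}$. We therefore call $(\ell,g)$ *Fisher consistent at $D$* if every Bayes-optimal scorer maximises the AUC. Given instances with $\eta(x)>\eta(x')$, a scorer *ties* them if $s(x)=s(x')$, and *inverts* them if $s(x)<s(x')$. On an $n$-point distribution, either error gives positive AUC regret.

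## 4. Bayes-optimal scorers under a logit link

### 4.1. Bayes-optimal pair-scorers

Replacing $g$ by a tangent line at each negative instance turns the push risk into a bipartite risk with reweighted negatives. This gives a certificate of global optimality for any link.

**Lemma 1** *Given any $\ell\in\mathcal L(\Psi)$, push function $g$ and noisy $D$, let $t$ be a pair-scorer for which $F_t$ is finite and $w=g'\circ F_t$ is $Q$-integrable. If*
$$\Lambda\circ t=\mathrm{Diff}(\rho-\log w),$$
*then $t$ is the unique Bayes-optimal pair-scorer, up to null sets.*

The right-hand side is decomposable for every $g$. Hence, for a logit link, every solution $t$ is decomposable. It remains to show that a solution exists.

### 4.2. Bayes-optimal univariate scorers

**Proposition 2** *Given a logit link $\Lambda(v)=av$, any $\ell\in\mathcal L(\Psi)$, push function $g$ and noisy $D$, there is a scorer $s^*$ such that*
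$$s^*=G^{-1}\circ\rho,\qquad G(v)=av+\log g'(\Phi_{s^*}(v)), \tag{3}$$
*where $G$ is a continuous increasing bijection of $\mathbb R$. Up to null sets, $\mathrm{Diff}(s^*)$ is the unique Bayes-optimal pair-scorer, and the Bayes-optimal scorers are $\{s^*+b:b\in\mathbb R\}$.*

For $g(u)=u$, this recovers the optimal scorers $\Psi\circ\eta+b$. For exponential loss and $g(u)=u^p$, we have $a=2$ and $\Phi_{s^*}(v)\propto e^v$, so the optimal scorers are $\frac1{p+1}\sigma^{-1}\circ\eta+b$ on any instance space. For logistic loss and $g(u)=u^p$, they satisfy
$$s^*(x)+(p-1)\log\mathbb E_{\mathsf X\sim P}\log\big(1+e^{s^*(x)-s^*(\mathsf X)}\big)=\sigma^{-1}(\eta(x))+b .$$

When $D$ is not noisy, a minimiser may not exist. Decomposability still holds at the level of infima.

**Corollary 3** *Given a logit link, any $\ell\in\mathcal L(\Psi)$, push function $g$ and distribution $D$, the infimum of $\mathbb L$ over scorers equals its infimum over pair-scorers.*

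### 4.3. Regret bounds

For nonlinear $g$, the push risk is not an average over pairs, so classification regret bounds do not transfer directly. However, Corollary 3 lets us bound the regret of a scorer from below by exhibiting any better *pair*-scorer. We construct one by adjusting the misranked pairs.

**Proposition 4** *Given a logit link and any $\ell\in\mathcal L(\Psi)$, the following hold.*

*(i) For every push function $g$, there is a convex $\zeta:[0,1]\to\mathbb R_+$, positive on $(0,1]$, such that for all $D$ and $s$,*
$$\zeta(\mathrm{regret}_{\mathrm{AUC}}(s))\le \mathrm{regret}_{\ell,g}(s).$$

*(ii) Suppose $g(u)=u^p$ with $p\ge1$, and $\liminf_{v\downarrow0}(\phi(0)-\phi(v))/v>0$. Then there is a constant $C$, depending only on $\ell$ and $p$, such that for all $D$ and $s$,*
$$\mathrm{regret}_{01,g}(s)\le C\sqrt{\mathrm{regret}_{\ell,g}(s)}.$$

The condition in (ii) holds whenever $\phi'(0)<0$. The exponent cannot be increased for any $p$. Indeed, take exponential loss, $P=(\frac12+\epsilon,\frac12-\epsilon)$ and $Q=(\frac12-\epsilon,\frac12+\epsilon)$. The constant scorer has zero-one regret of order $\epsilon$. By Proposition 2, its surrogate regret is $1-(\sum_iP_i^{p/(p+1)}Q_i^{1/(p+1)})^{p+1}=O(\epsilon^2)$.

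### 4.4. Relation to existing work

For $g(u)=u$, Propositions 2 and 4(i) are Corollary 9 and Proposition 10 of Menon and Williamson (2014); see also their longer treatment (Menon and Williamson, 2016). Their Proposition 13 derives the equation in Lemma 1 by differentiation, assuming bounded derivatives or finite support. Their Propositions 14 and 16 solve it for exponential loss on a finite support, and they conjecture that finiteness is unnecessary. Proposition 2 confirms this for $p\ge1$, and covers every other continuous loss with a logit link.

Ertekin and Rudin (2011) related the exponential push to a classification risk for linear scorers. Gao and Zhou (2015) proved square-root AUC regret bounds for the pairwise exponential and logistic losses, and Agarwal (2014) did so for pointwise strongly proper losses. We know of no earlier regret bound for the push with $p>1$ and a general loss. Our existence proof uses the classical monotone iteration between sub- and supersolutions (Amann, 1976). The function $\zeta$ is built from a calibration function in the manner of Steinwart (2007).

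## 5. Bayes-optimal scorers under other links

Under a non-logit link, there are distributions for which the optimal scorer cannot give every pair its preferred score difference. The derivatives of the individual pair terms then balance without vanishing. Consequently, changing the loss near one score difference has a first-order effect on the risk. We use this to control the location of the minimiser.

### 5.1. Ties

**Proposition 5** *Given any non-logit link $\Psi$ and push function $g$, a dense set of losses $\ell\in\mathcal L(\Psi)$ has the following property. There is a distribution on at most four points, containing two instances with different $\eta$, such that Bayes-optimal scorers exist and all of them tie these instances.*

For familiar links, ties can destroy essentially all ranking information.

**Proposition 6** *Let $g(u)=u$. Suppose $\Lambda$ is odd, and $\Lambda(v+1)-\Lambda(v)$ tends to $0$ or to $\infty$ as $v\to\infty$. For every $\epsilon>0$, there are a margin loss $\ell\in\mathcal L(\Psi)$ and a four-point distribution such that Bayes-optimal scorers exist, and each such scorer $s^*$ satisfies*
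$$\mathrm{AUC}(s^*)\le\tfrac12+\epsilon,\qquad\text{while}\qquad \mathrm{AUC}(\eta)\ge1-\epsilon .$$

This covers the probit link, for which $\Lambda'\to\infty$. It also covers the cauchit link and the canonical boosting link $\Psi(\eta)=(2\eta-1)/\sqrt{\eta(1-\eta)}$, for which $\Lambda'\to0$. The value $1/2$ is the worst possible on $n$-point distributions, by the following observation.

**Lemma 7** *Let $g(u)=u$, $\Lambda(0)=0$ and $\ell\in\mathcal L(\Psi)$. On an $n$-point distribution, no Bayes-optimal scorer inverts a pair.*

### 5.2. Inversions

Lemma 7 fails once $g$ is strictly convex, and it fails for a generic loss.

**Proposition 8** *Given any non-logit link $\Psi$ and strictly convex push function $g$, an open and dense set of losses $\ell\in\mathcal L(\Psi)$ has the following property. There is a distribution on at most four points, containing two instances with different $\eta$, such that Bayes-optimal scorers exist and all of them invert these instances. The inversion persists under all sufficiently small changes to the loss and the masses.*

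Losses with a smooth positive weight are dense (Lemma 12). Thus, for a smooth non-logit link, inversions occur with infinitely differentiable losses.

## 6. Four equivalent properties of a link

We can now state our main result.

**Proposition 9 (Characterisation of the logit link.)** *Given any link $\Psi$ and push function $g$, the following are equivalent.*

1. *$\Psi$ is a logit link.*
2. *For some (equivalently, every) $\ell\in\mathcal L(\Psi)$, every noisy distribution has a decomposable Bayes-optimal pair-scorer.*
3. *Every $\ell\in\mathcal L(\Psi)$ satisfies a distribution-free regret bound as in Proposition 4(i).*
4. *There is a nonempty open set of losses $\ell\in\mathcal L(\Psi)$ for which $(\ell,g)$ is Fisher consistent at every distribution on at most four points.*

*If $g$ is strictly convex and these properties fail, the losses that are Fisher consistent at all such distributions form a nowhere dense subset of $\mathcal L(\Psi)$.*

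**Proof** Proposition 2 shows that (1) implies (2) for every loss, and Proposition 4 shows that (1) implies (3). If (3) holds, then (4) holds with the whole of $\mathcal L(\Psi)$ as the open set. Proposition 5 shows that (4) implies (1), and Proposition 8 gives the last assertion.

Suppose (2) holds for some $\ell$, and pick $\alpha,\beta\in\mathbb R$. On $\{0,1,2\}$, let $P$ be uniform and define
$$h=(0,\alpha,\alpha+\beta),\qquad t=\Lambda^{-1}\circ\mathrm{Diff}(h),\qquad w=g'\circ F_t,\qquad Q\propto e^{-h}/w.$$
This is not circular, since $F_t$ does not depend on $Q$. As $\rho-\log w-h$ is constant, Lemma 1 shows that $t$ is the unique Bayes-optimal pair-scorer. Decomposability gives $t(2,0)=t(2,1)+t(1,0)$, that is, $\Lambda^{-1}(\alpha+\beta)=\Lambda^{-1}(\alpha)+\Lambda^{-1}(\beta)$. A continuous additive function is linear, so (1) holds. ■

### 6.1. Implications of the equivalences

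Under a logit link, the proper loss and the push function may be chosen freely without endangering consistency. Under any other link, every consistent loss is arbitrarily close to an inconsistent one with the same link.

Individual losses with other links can still be consistent. For example, Gao and Zhou (2015) prove consistency of the bipartite risk whenever $\phi$ is convex, differentiable and nonincreasing with $\phi'(0)<0$. Proposition 9 shows that, for a non-logit link, no sufficient condition can survive all small uniform perturbations of the proper loss. Our results do not cover links with bounded range or non-convex $g$.

### 6.2. Relation to existing work

For $g(u)=u$ and a differentiable link, the equivalence of (1) and (2) is Proposition 8 of Menon and Williamson (2014). It extends a result of Uematsu and Lee (2017) on convex margin losses, and the use of Cauchy's equation above follows these authors. Menon and Williamson (2014, §4.3.2) ask whether non-sigmoidal links still allow regret bounds. Proposition 9 shows that their guarantee for all strictly proper losses extends to no other link.

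Earlier inconsistency results for the AUC concern the hinge and absolute losses (Gao and Zhou, 2015; Uematsu and Lee, 2017), which are not strictly proper composite. Nor are the non-convex losses with constant $\phi(v)+\phi(-v)$ studied by Charoenphakdee et al. (2019). The negative results of Duchi et al. (2013) use general preference graphs rather than binary labels. Zhou et al. (2026) combine general proper losses and choice models in preference optimisation, including non-convex combinations. Their setting differs from ours, in which the binary labels force the pairwise probabilities to have logistic form.

## 7. Conclusion

For the bipartite risk and every p-norm push with $p\ge1$, scaled logits are the only links under which all continuous strictly proper losses rank consistently. For these links we found the Bayes-optimal scorers and proved distribution-free regret bounds. For all other links, inconsistency is dense, and for $p>1$ it is generic.

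## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15:1653–1674, 2014.

H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Review*, 18:620–709, 1976.

N. Charoenphakdee, J. Lee, and M. Sugiyama. On symmetric losses for learning from corrupted labels. In *ICML*, 2019.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

J. C. Duchi, L. Mackey, and M. I. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 41, 2013.

Ş. Ertekin and C. Rudin. On equivalence relationships between classification and ranking algorithms. *Journal of Machine Learning Research*, 12:2905–2929, 2011.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In *IJCAI*, 2015. arXiv:1208.0645.

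A. K. Menon and R. C. Williamson. Bayes-optimal scorers for bipartite ranking. In *COLT*, 2014.

A. K. Menon and R. C. Williamson. Bipartite ranking: a risk-theoretic perspective. *Journal of Machine Learning Research*, 17(195):1–102, 2016.

M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422, 2010.

C. Rudin. The p-norm push: a simple convex ranking algorithm that concentrates at the top of the list. *Journal of Machine Learning Research*, 10:2233–2271, 2009.

M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17:1856–1879, 1989.

I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26:225–287, 2007.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association*, 112:1311–1322, 2017.

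W. Zhou, S. Zhang, B. Magdalou, J. Lambert, E. Amid, R. Nock, and A. Hard. DPO unchained: your training algorithm is secretly disentangled in human choice theory (and its loss' convexity is dispensable). In *ICML*, 2026. arXiv:2507.07855.

## Appendix A. Proofs

The proofs of Lemma 1 and Proposition 2 apply to any mutually absolutely continuous, nonzero finite measures $P,Q$, with expectations read as integrals. Corollary 3 uses this generality. The lemmas of Appendix B do not depend on this appendix.

**Proof [Lemma 1]** Let $d\tilde Q=w\,dQ$ and $h=\rho-\log w$, so that $dP=e^h d\tilde Q$. For any pair-scorer $t'$, exchanging the names of the variables in the $\ell_{-1}$ term gives
$$\int F_{t'}\,d\tilde Q=\frac12\iint\Big[e^{h(x)}\ell_1(t'(x,x'))+e^{h(x')}\ell_{-1}(t'(x,x'))\Big]\,d\tilde Q(x)\,d\tilde Q(x').$$
By strict properness, the integrand is uniquely minimised when $\Lambda(t'(x,x'))=h(x)-h(x')$, that is, at $t(x,x')$. The integral is finite for $t'=0$, and hence for $t'=t$. Since $g(F_t)\le g(0)+wF_t$, the risk $\mathbb L(t)$ is finite too. By convexity of $g$,
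$$\mathbb L(t')-\mathbb L(t)\ge\int(F_{t'}-F_t)\,d\tilde Q\ge0 .$$
The last inequality is strict unless $t'=t$ almost everywhere. ■

**Proof [Proposition 2]** Take a version of $\rho$ that is finite everywhere. For $v>0$, Equation 1 gives
$$\ell_{-1}(v)-\ell_{-1}(0)\le e^{av}\ell_1(0),\qquad \ell_1(-v)-\ell_1(0)\le e^{av}\ell_{-1}(0).$$
Hence $\phi(u)\le\phi(0)(1+e^{-au})$ for all $u\in\mathbb R$.

For $K>0$, define
$$s^-=\frac{\min(\rho,0)-K}{a},\qquad s^+=\frac{\max(\rho,0)+K}{a}.$$
Since $\int e^{-\rho}dP=Q(\mathcal X)<\infty$, the function $\phi(s^-(\cdot)-v)$ is $P$-integrable for every $v$. So for each scorer $s\ge s^-$, the function $\Phi_s$ is finite, positive, continuous and increasing. It follows that
$$G_s(v)=av+\log g'(\Phi_s(v))$$
is a continuous increasing bijection of $\mathbb R$. Put $Ts=G_s^{-1}\circ\rho$. Increasing $s$ decreases $\Phi_s$, and so does not increase $G_s$. Thus $T$ preserves the pointwise order.

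As $s^-\le-K/a$ and $s^+\ge K/a$, we have
$$F_{s^-}\le\int\phi(\min(\rho,0)/a)\,dP<\infty,\qquad F_{s^+}\ge\int\phi(\max(\rho,0)/a)\,dP>0 .$$
Neither bound depends on $K$. For large $K$, therefore, $G_{s^-}\circ s^-\le\rho\le G_{s^+}\circ s^+$. This says that $s^-\le Ts^-$ and $Ts^+\le s^+$.

The iterates $s^{(n)}=T^ns^-$ thus increase to a scorer $s^*\le s^+$. They satisfy $G_{s^{(n)}}(s^{(n+1)}(x))=\rho(x)$. Dominated convergence, with dominating function $\phi(s^-(\cdot)-s^+(x))$, gives $G_{s^*}(s^*(x))=\rho(x)$. This is Equation 3.

Now let $w=g'\circ F_{s^*}=e^{\rho-as^*}$. This is at most $e^\rho$ where $s^*\ge0$, and at most $g'(\Phi_{s^*}(0))$ elsewhere, so it is $Q$-integrable. Since $\rho-\log w=as^*$, Lemma 1 applies to $\mathrm{Diff}(s^*)$. A scorer $s$ is therefore optimal if and only if $\mathrm{Diff}(s)=\mathrm{Diff}(s^*)$ almost everywhere. By Fubini's theorem, this means that $s-s^*$ is almost everywhere constant. ■

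**Proof [Corollary 3]** We first show that bounded pair-scorers approach the infimum over all pair-scorers. By Equation 1, $\ell_{-1}(v)$ is a convex function of $\ell_1(v)$, because its slope $-e^{av}$ increases with $\ell_1(v)$. Given $t$ and $\theta\in(0,1)$, define $t_\theta$ by
$$\ell_1(t_\theta)=(1-\theta)\ell_1(t)+\theta\ell_1(0).$$
Then $F_{t_\theta}\le(1-\theta)F_t+\theta\phi(0)$. Clipping $t_\theta$ to $[-K,K]$ raises $\ell_1$ by at most $\ell_1(K)-b_1$, and raises $\ell_{-1}$ by at most $\ell_{-1}(-K)-b_{-1}$. Both are at most $\theta$ for large $K$. The clipped pair-scorer then has risk at most $(1-\theta)\mathbb L(t)+\theta g(\phi(0)+1)$, which tends to $\mathbb L(t)$ as $\theta\to0$.

Now let $t$ be bounded. Let $\mathbb L_\epsilon$ be the risk for the mutually absolutely continuous measures $P+\epsilon Q$ and $Q+\epsilon P$, and let $s_\epsilon$ be the scorer that Proposition 2 provides for them. Then
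$$\mathbb L(s_\epsilon)\le\mathbb L_\epsilon(s_\epsilon)\le\mathbb L_\epsilon(t)\longrightarrow\mathbb L(t)\qquad(\epsilon\to0).$$
So the infimum over scorers is at most that over pair-scorers. The reverse inequality is immediate. ■

**Proof [Proposition 4]** We may assume $\phi(0)=1$. For (i), replace $\ell$ by $\ell/\phi(0)$ and $g$ by $g(\phi(0)\,\cdot)$. For (ii), rescaling $\ell$ multiplies the risk by a constant. It suffices to treat scorers with $\mathrm{regret}_{\ell,g}(s)\le1$. Writing $F=F_s$ and comparing with the constant scorer, we then have $\mathbb E_Q\,g(F)\le g(1)+1$. We use the notation $\mathcal M,m,m',\nu,N$ introduced before Lemma 10.

*Adjusting one pair.* For small $\delta\in(0,\frac12]$, define $v_\delta>0$ by $\phi(v_\delta)=1-\delta$. Put $\bar\delta=\delta e^{av_\delta}$, so that $\bar\delta/\delta\to1$ as $\delta\to0$. For a logit link, Equation 1 gives
$$\phi(-u')-\phi(-u)=\int_u^{u'}e^{av}\,|d\phi(v)|\qquad(u<u').$$
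If $u\le0$ and $\phi(u')=\phi(u)-\delta$, then $u'\le v_\delta$, and hence $\phi(-u')\le\phi(-u)+\bar\delta$.

*Adjusting a set of pairs.* Take a measurable $\mathcal N\subseteq\mathcal M$, which is disjoint from its transpose. For $(x,x')\in\mathcal N$, define
$$\phi(t(x,x'))=\phi(s(x)-s(x'))-\delta,\qquad t(x',x)=-t(x,x'),$$
and let $t=\mathrm{Diff}(s)$ elsewhere. Put
$$A(x')=P\{x:(x,x')\in\mathcal N\},\qquad B(x)=P\{x':(x,x')\in\mathcal N\}.$$
As $t$ is antisymmetric, $F_t(x)=\mathbb E_P\,\phi(t(\mathsf X,x))$. Therefore $F_t\le\hat F:=F-\delta A+\bar\delta B$.

Since $A\le N\le F$, we have $(1-\delta)F\le\hat F\le F+\bar\delta$. Convexity gives
$$g(F)-g(\hat F)\ge g'(\hat F)(\delta A-\bar\delta B)\ge\delta A\,g'((1-\delta)F)-\bar\delta B\,g'(F+\bar\delta).$$
Integrating against $Q$ and applying Corollary 3,
$$\mathrm{regret}_{\ell,g}(s)\ge\delta\int_{\mathcal N}g'((1-\delta)F(x'))\,dm-\bar\delta\int_{\mathcal N}g'(F(x)+\bar\delta)\,dm'.$$
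The last integral is finite in both applications below. On $\mathcal M$ we have $m=\nu+m'$ and $F(x')\ge F(x)$. Hence
$$\mathrm{regret}_{\ell,g}(s)\ge\delta\int_{\mathcal N}g'((1-\delta)F(x'))\,d\nu-\int_{\mathcal N}e_\delta(F(x))\,dm', \tag{4}$$
where $e_\delta(u)=\bar\delta g'(u+\bar\delta)-\delta g'((1-\delta)u)\ge0$.

*Part (i).* Suppose $\mathrm{regret}_{\mathrm{AUC}}(s)\ge\epsilon$, so that $\nu(\mathcal M)\ge\epsilon$ by Equation 8. Choose $K$ with $g(K)\ge4(g(1)+1)/\epsilon$, and let
$$\mathcal N=\{(x,x')\in\mathcal M:\epsilon/4\le F(x')\le K\}.$$
The pairs with $F(x')>K$ have $\nu$-mass at most $Q(F>K)\le\epsilon/4$. Those with $F(x')<\epsilon/4$ have $\nu$-mass at most $\int_{F<\epsilon/4}N\,dQ\le\epsilon/4$. So $\nu(\mathcal N)\ge\epsilon/2$, and Equation 4 yields
$$\mathrm{regret}_{\ell,g}(s)\ge\tfrac12\,\delta\epsilon\,g'(\epsilon/8)-\sup_{0\le u\le K}e_\delta(u).$$
The supremum is $o(\delta)$, by uniform continuity of $g'$ on compact sets. The right-hand side is thus positive for some $\delta$ depending only on $(\epsilon,\ell,g)$.

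Let $\beta(\epsilon)$ be the smaller of $1$ and the infimum of $\mathrm{regret}_{\ell,g}(s)$ over all $(D,s)$ with $\mathrm{regret}_{\mathrm{AUC}}(s)\ge\epsilon$. This function is nondecreasing, and we have shown that it is positive on $(0,1]$. Then $\zeta(\epsilon)=\int_0^\epsilon\beta\le\beta(\epsilon)$ has the required properties.

*Part (ii).* Take $\mathcal N=\mathcal M$, and write $r=\mathrm{regret}_{01,g}(s)\le1$. By $F\ge N$ and Lemma 10, the first term of Equation 4 is at least $2^{1-p}\delta r$.

The hypothesis on $\phi$ gives $v_\delta=O(\delta)$, and so $\bar\delta-\delta=O(\delta^2)$. Write
$$e_\delta(u)=(\bar\delta-\delta)g'(u+\bar\delta)+\delta\,[g'(u+\bar\delta)-g'(u)]+\delta\,[1-(1-\delta)^{p-1}]\,g'(u).$$
This is $O(\delta^2)(1+u^p)$ if $p=1$ or $p\ge2$. It is $O(\delta^2)(1+u^p+u^{p-2})$ if $1<p<2$.

The first marginal of $m'$ is at most $Q$, so $\int F(x)^p\,dm'\le2$. That marginal is also at most $P$, because $m'\le m$. Since $P(N\le u)\le u$, for $1<p<2$ we obtain
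$$\int F(x)^{p-2}\,dm'\le\mathbb E_P\,N^{p-2}\le\int_0^1u^{p-2}\,du=\frac1{p-1}.$$
Thus $\mathrm{regret}_{\ell,g}(s)\ge2^{1-p}\delta r-C_0\delta^2$ for all $\delta\le\delta_0$, where $C_0$ and $\delta_0$ depend only on $\ell$ and $p$. Taking $\delta=r\min(\delta_0,2^{-p}/C_0)$ completes the proof. ■

**Proof [Propositions 5 and 8]** Minimisers exist by Lemma 11. By Lemma 12, density follows once we find losses with the stated property arbitrarily close to a given regular loss $\ell$. Let $k$ be its weight. Take the distribution, the minimiser $s^\circ$ and the coefficients $c_{ij}$ from Lemma 13. If the point $2$ is absent, ignore all references to it.

*Step 1: the perturbation.* Let $\Delta(u)=\max(0,1-|u|)$, and put $H_2=-\frac14\mathrm{sign}(c_{20})\,\Delta$. We define $H_0$ and $H_1$ separately for the two propositions.

- For Proposition 5, let $H_0=0$ and $H_1=-\frac14\mathrm{sign}(c_{10})\,\Delta$.
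- For Proposition 8, let $H_0(u)=-u\chi(u)$. Here $\chi$ is smooth, even, compactly supported, nonincreasing on $\mathbb R_+$, and equal to $1$ on $[-2,2]$. Thus $H_0$ is odd and $H_0'\ge-1$. For a parameter $\gamma\in[-\frac12,\frac12]$, let
$$H_1(u)=-\tfrac14\mathrm{sign}(c_{10})\,[(1+\gamma)\Delta(u-1)+(1-\gamma)\Delta(u+1)].$$

Write $H_{1'}=H_1$. Let $\ell^\delta$ be given by Equation 1, with the same constants $b_{\pm1}$ as $\ell$ and with weight
$$k_\delta(v)=k(v)\Big(1+\sum_{i\in\{0,1,2\}}H_i'\big((v-s_i^\circ)/\delta\big)\Big).$$
For small $\delta$, the perturbations have disjoint supports. So $k_\delta\ge0$, and $k_\delta$ can vanish only in an $O(\delta)$ neighbourhood of $0$. Lemma 11 therefore applies to $\ell^\delta$.

The derivatives $\ell'_y$ are continuous, so integration gives
$$\ell^\delta_y(v)=\ell_y(v)+\delta\sum_{i\in\{0,1,2\}}\ell_y'(s_i^\circ)\,H_i\big((v-s_i^\circ)/\delta\big)+o(\delta),$$
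uniformly in $v\in\mathbb R$. In particular, $\ell^\delta\to\ell$ uniformly. This estimate and those below are also uniform in $\gamma$.

*Step 2: the perturbed risk.* Let $\mathbb L^\delta$ be the risk under $\ell^\delta$. For a normalised scorer $s$, put $u_i=(s_i-s_i^\circ)/\delta$. Let $\delta\to0$ and $s\to s^\circ$.

By Lemma 13(b), the only ordered pairs of distinct points whose score difference can meet a perturbation are $(1,1')$, $(1',1)$, and $(i,0)$ for $i\ne0$. The first-order contributions of the first two cancel, since $c_{11'}=c_{1'1}$ and $H_0$ is odd. Diagonal pairs contribute nothing at first order, since $H_0(0)=0$. Linearising $g$ therefore gives
$$\mathbb L^\delta(s)=\mathbb L(s)+\delta E(u)+o(\delta),\qquad E(u)=\sum_{i\ne0}c_{i0}H_i(u_i). \tag{5}$$

Next, under $\ell^\delta$ and at $s$, the coefficient in Equation 9 for the pair $(i,j)$ is $c_{ij}\cdot(k_\delta/k)(s_i-s_j)+o(1)$. We have $\nabla\mathbb L(s^\circ)=0$, and $H_0'$ is even. Hence, for $i\neq0$,
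$$\partial_i\mathbb L^\delta(s)=c_{i0}H_i'(u_i)+o(1) \tag{6}$$
whenever $u_i$ is not a breakpoint of $H_i$.

*Step 3: minimisers lie at the apexes.* Let $s$ be a normalised minimiser of $\mathbb L^\delta$. By Lemma 11, $s\to s^\circ$ as $\delta\to0$. Let $\hat u$ minimise $E$, with $\hat u_0=0$. Since $\hat u$ is bounded,
$$\mathbb L(s^\circ+\delta\hat u)=\mathbb L(s^\circ)+o(\delta)\le\mathbb L(s)+o(\delta).$$
Comparing $s$ with $s^\circ+\delta\hat u$ in Equation 5 gives $E(u)\le\min E+o(1)$.

The summands of $E$ depend on separate variables, and the $i$th has minimum at most $-|c_{i0}|/4$. So for small $\delta$, every summand is negative, and each $u_i$ lies strictly inside the support of one of the tents making up $H_i$. There $|H_i'|\ge1/8$, except at the apex. By Equation 6, each $u_i$ must be exactly at an apex.

*Step 4: ties.* In the first construction, $\ell^\delta\in\mathcal L(\Psi)$ and every apex is at $0$. Fix a small $\delta$. Then $s^\circ$ is the unique normalised minimiser. By Equation 6, for $i\in\{1,1'\}$, the quantity $|\partial_i\mathbb L^\delta|$ is bounded away from zero on
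$$\{s:\max_j|u_j|<1,\ u_i\ne0\}.$$
Now increase $Q_1$ slightly and renormalise, so that $\eta(1)<\eta(1')$. The derivatives on this set change by a uniformly small amount, and so remain nonzero. By Lemma 11, all normalised minimisers still satisfy $\max_j|u_j|<1$. They must therefore have $u_1=u_{1'}=0$, that is, $s_1=s_{1'}$. This proves Proposition 5.

*Step 5: inversions.* In the second construction, Step 3 leaves four candidates:
$$s_0=0,\qquad s_2=s_2^\circ,\qquad s_1,s_{1'}\in\{s_1^\circ-\delta,\ s_1^\circ+\delta\}.$$
Index them by the share $\tau\in\{0,\frac13,\frac23,1\}$ of the mass of $\{1,1'\}$ that receives the higher score. Let $F^-$ and $F^+$ be the functions $F_s$ under $\ell^\delta$ for $\tau=0$ and $\tau=1$ respectively.

Both partial losses of $\ell^\delta$ are constant on $[-2\delta,2\delta]$. So the pairs within $\{1,1'\}$ incur the same loss in all four candidates, and the risk of candidate $\tau$ is exactly
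$$f(\tau)=\sum_{j\notin\{1,1'\}}Q_j\,g\big((1-\tau)F^-(j)+\tau F^+(j)\big)+3Q_1\big[(1-\tau)g(F^-(1))+\tau g(F^+(1))\big].$$
This formula defines a strictly convex function on $[0,1]$, because $g$ is strictly convex and $F^+(0)<F^-(0)$.

As $F^+-F^-=O(\delta)$ and $g'$ is continuous, $f'$ varies by $o(\delta)$ on $[0,1]$. Equation 5 and $c_{1'0}=2c_{10}$ now give
$$f'(\tfrac13)=f(1)-f(0)+o(\delta)=-\tfrac32|c_{10}|\,\gamma\delta+o(\delta).$$
For small fixed $\delta$, this is continuous in $\gamma$ and has opposite signs at $\gamma=\pm\frac12$. Choose $\gamma$ so that $f'(\frac13)=0$. The unique normalised minimiser is then the candidate $\tau=\frac13$, which has $s_1>s_{1'}$.

Finally, replace $\ell^\delta$ by $(1-\theta)\ell^\delta+\theta\ell\in\mathcal L(\Psi)$ for a small $\theta>0$. Increase $Q_1$ slightly and renormalise. By Lemma 11, every minimiser still has $s_1>s_{1'}$, although now $\eta(1)<\eta(1')$. This proves density. The same lemma shows that an inversion shared by all minimisers survives small changes to the loss and the masses. This gives openness and persistence, and proves Proposition 8. ■

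**Proof [Proposition 6]** *The distribution.* Choose $L>0$ with $\sigma(L)^2>1-\epsilon$, and $\alpha\ge1$ with $\Lambda(\alpha)>2L$. By the hypothesis on $\Lambda$, every sufficiently large $\beta>\alpha$ satisfies
$$\Lambda(\beta)>2\Lambda(\alpha),\qquad|\Lambda(\alpha+\beta)-\Lambda(\alpha)-\Lambda(\beta)|>2L .$$
Fix such a $\beta$, and let $\varsigma$ be the sign of the expression inside the absolute value. Choose $\rho_-$ and $\rho_+=\rho_-+2L$ strictly between $\Lambda(\alpha+\beta)$ and $\Lambda(\alpha)+\Lambda(\beta)$. Put $\rho_0=0$ and $\rho_1=\Lambda(\alpha)$.

On the points $(0,1,+,-)$, let $Q\propto(\theta,\theta,e^{-L},1)$ and $P_i\propto e^{\rho_i}Q_i$. As $\theta\to0$, we have $P_+Q_-\to\sigma(L)^2$. Fix $\theta>0$ with $P_+Q_->1-\epsilon$. Then $\mathrm{AUC}(\eta)\ge1-\epsilon$, while any scorer with $s_+=s_-$ has AUC at most $1-\frac12P_+Q_-\le\frac12+\epsilon$. It remains to force this tie.

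*The loss.* Let $d_{ij}=\Lambda^{-1}(\rho_i-\rho_j)=-d_{ji}$. For a loss with weight $k$, Equation 1 shows that the risk equals a constant plus
$$E_k(s)=\frac12\sum_{i\ne j}P_jQ_i\int_{d_{ij}}^{s_i-s_j}\big(e^{\Lambda(v)}-e^{\Lambda(d_{ij})}\big)k(v)\,dv .$$
Every summand is nonnegative. Our choices give $d_{10}=\alpha$ and $0<d_{+-}<\alpha$. For $i\in\{+,-\}$, they also give
$$d_{i0}>\beta,\qquad\varsigma(d_{i0}-\alpha-\beta)<0,\qquad\alpha<d_{i1}<\alpha+\beta,\qquad\varsigma(d_{i1}-\beta)>0. \tag{7}$$

Let $\delta>0$ be less than half the smallest gap between distinct numbers among $0,\alpha,\beta,\alpha+\beta$ and the $d_{ij}$. Let $k_A$ be the indicator of the union of $[\alpha-\delta,\alpha+\delta]$ and the interval $I$ with endpoints $\alpha+\beta$ and $\alpha+\beta+\varsigma\delta$. Let $k_B$ be the indicator of $[\beta-\delta,\beta+\delta]$. For each $n\ge1$, the weight
$$k^{(n)}(v)=n\,k_A(v)+k_B(v)+e^{-|v|}/n$$
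defines a loss in $\mathcal L(\Psi)$.

*The minimisers converge.* Let $s^\circ=(0,\alpha,\alpha+\beta,\alpha+\beta)$. By the locations of the $d_{ij}$, we have $E_{k_A}(s^\circ)=0$, and only the pairs $(+,1)$ and $(-,1)$ contribute to $E_{k_B}(s^\circ)$.

By Lemma 11, the normalised minimisers for $k^{(n)}$ stay in a fixed compact set. Any limit point $s$ as $n\to\infty$ satisfies $E_{k_A}(s)=0$ and $E_{k_B}(s)\le E_{k_B}(s^\circ)$. The first condition forces $s_1=\alpha$ and $\varsigma(s_i-\alpha-\beta)\le0$ for $i\in\{+,-\}$. If either inequality were strict, then by Equation 7 the pair $(i,1)$ would contribute strictly more to $E_{k_B}$ than it does at $s^\circ$, and no pair would contribute less. Hence $s=s^\circ$.

*The tie is exact.* Let $s$ be a normalised minimiser for large $n$. Suppose $s_i\ne\alpha+\beta$ for some $i\in\{+,-\}$. The risk is then differentiable in $s_i$, and the contributions to its derivative are as follows.

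- The pair $(i,1)$ contributes an amount tending to a nonzero constant.
- The pair $(i,0)$ contributes an amount of exact order $n$ if $s_i\in I$, and $O(1/n)$ otherwise.
- All other pairs contribute $O(1/n)$.

In both cases the derivative is nonzero, a contradiction. So $s_+=s_-=\alpha+\beta$.

Finally, replace the loss by the margin loss $\phi(yv)$. This lies in $\mathcal L(\Psi)$ by Equation 2, and gives every scorer the same risk. ■

**Proof [Lemma 7]** Suppose $\rho_i>\rho_j$ and $z=s_j-s_i>0$. Consider two moves: raising $s_i$ to $s_j$, and lowering $s_j$ to $s_i$. They change the terms involving a third point by $Q_i\beta-P_i\alpha$ and $P_j\alpha-Q_j\beta$ respectively, where
$$\alpha=\sum_{l\ne i,j}Q_l[\phi(s_i-s_l)-\phi(s_j-s_l)]\ge0,\qquad\beta=\sum_{l\ne i,j}P_l[\phi(s_l-s_j)-\phi(s_l-s_i)].$$
Since $P_i/Q_i>P_j/Q_j$, at least one of these changes is nonpositive. Either move reduces the terms between $i$ and $j$ by
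$$P_iQ_j[\phi(-z)-\phi(0)]-P_jQ_i[\phi(0)-\phi(z)].$$
As $\Lambda(0)=0$, properness gives $\phi(z)+\phi(-z)\ge2\phi(0)$, so this reduction is positive. Hence $s$ is not optimal. ■

## Appendix B. Assorted lemmas

For a scorer $s$, define
$$\mathcal M=\{(x,x'):s(x)\le s(x'),\ \eta(x)>\eta(x')\},\qquad N(x)=P(s\le s(x)).$$
Let $m$ and $m'$ be the restrictions of $P\times Q$ and $Q\times P$ to $\mathcal M$, and put $\nu=m-m'$. On $\mathcal M$, the density of $\nu$ with respect to the product of the instance marginals is $(\eta(x)-\eta(x'))/(\pi(1-\pi))$. Thus $\nu\ge0$. The AUC regret is the $\nu$-mass of the inverted pairs plus half that of the tied pairs (cf. Clémençon et al., 2008), so
$$\mathrm{regret}_{\mathrm{AUC}}(s)\le\nu(\mathcal M). \tag{8}$$

**Lemma 10** *For every $D$, $s$ and push function $g$, the regrets $\mathrm{regret}_{01,g}(s)$ and $\mathrm{regret}_{\mathrm{AUC}}(s)$ vanish together. Moreover,*
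$$\mathrm{regret}_{01,g}(s)\le g'(1)\,\mathrm{regret}_{\mathrm{AUC}}(s),\qquad\mathrm{regret}_{01,g}(s)\le\int_{\mathcal M}g'(N(x'))\,d\nu .$$

**Proof** Under $P$, the variable $U_s$ is uniform on $[0,1]$ for every $s$. The event $\{U_\eta>u\}$ is a randomised likelihood ratio test. The Neyman–Pearson lemma therefore gives
$$d_s(u):=Q(U_s>u)-Q(U_\eta>u)\ge0\qquad(0<u<1).$$
Hence $\eta$ is optimal for both targets, and
$$\mathrm{regret}_{01,g}(s)=\int_0^1g'(u)\,d_s(u)\,du,\qquad\mathrm{regret}_{\mathrm{AUC}}(s)=\int_0^1d_s(u)\,du .$$
This proves all but the last inequality.

Fix $c\in[0,1)$. The set $\mathcal S=\{N\le c\}$ has $P(\mathcal S)\le c$, and $s$ scores it strictly below its complement. Let $s'=\eta-3$ on $\mathcal S$, and $s'=\arctan s$ elsewhere. Then $U_{s'}=U_s$ off $\mathcal S$, and both are at most $c$ on $\mathcal S$. So $d_{s'}=d_s$ on $(c,1)$.

Every pair $(x,x')$ misranked by $s'$ lies in $\mathcal M$ and has $x'\notin\mathcal S$. Applying Equation 8 to $s'$,
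$$\int_c^1d_s(u)\,du\le\mathrm{regret}_{\mathrm{AUC}}(s')\le\nu\{N(x')>c\}.$$
Integrate this against the Stieltjes measure $dg'(c)$, and add $g'(0)$ times Equation 8. ■

**Lemma 11** *Fix a link and a push function. Consider $n$-point distributions, and losses of the form in Equation 1 whose atomless measure $\mu$ charges every open interval outside $[-1,1]$. Then normalised minimisers exist, and they lie in a compact set depending only on $\Lambda$, $n$ and an upper bound on $\max_{i,j}(\rho_i-\rho_j)$. If such losses converge uniformly to another such loss, and the masses converge to positive limits, then every limit point of normalised minimisers minimises the limiting risk.*

**Proof** Choose $K\ge1$ with $\min(\Lambda(K),-\Lambda(-K))>\max_{i,j}(\rho_i-\rho_j)$. Suppose two consecutive values of $s$ differ by more than $K$. Form $s'$ by lowering all scores above this gap by a common amount, until the gap equals $K$.

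For $i$ above the gap and $j$ below it, put $v=s_i-s_j$ and $v'=s'_i-s'_j$, so that $v>v'\ge K$. By Equation 1,
$$\phi(-v)-\phi(-v')>e^{\rho_i-\rho_j}\,[\phi(v')-\phi(v)].$$
Let $w=g'\circ F_{s'}$, and note that $w_i\ge w_j>0$. Convexity of $g$ gives
$$\mathbb L(s)-\mathbb L(s')\ge\sum_{i\text{ above},\,j\text{ below}}\Big(P_jQ_iw_i[\phi(-v)-\phi(-v')]-P_iQ_jw_j[\phi(v')-\phi(v)]\Big)>0 .$$
Closing the large gaps one at a time confines the minimisation to $\max_i|s_i|\le(n-1)K$. On this compact set the risk is jointly continuous in the scorer, the loss and the masses. All the claims follow. ■

Call a loss *regular* if it has a smooth positive weight that is constant near $0$.

**Lemma 12** *Regular losses are dense in $\mathcal L(\Psi)$.*

**Proof** Given $\ell$ and $\epsilon>0$, take a locally finite partition of $\mathbb R$ into intervals $I_n$, with $0$ as an endpoint. Make it fine enough that
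$$\int_{I_n}(1+e^\Lambda)\,d\mu\le\epsilon\ \text{ for all }n,\qquad\sum_n\mu(I_n)\Big(\sup_{I_n}e^\Lambda-\inf_{I_n}e^\Lambda\Big)\le\epsilon .$$
Choose a smooth positive function, constant near $0$, whose integral over each $I_n$ is less than $\mu(I_n)$. Adding a smooth bump inside each $I_n$ gives a weight $k$ with $\int_{I_n}k=\mu(I_n)$.

Keep the constants $b_{\pm1}$. At the endpoints of the partition, the new $\ell_1$ agrees with the old one, and the new $\ell_{-1}$ is within $\epsilon$ of the old one. By monotonicity, both are within $2\epsilon$ everywhere. ■

For a regular loss and a scorer $s$ on an $n$-point distribution, put $\tilde Q_j=Q_j\,g'(F_s(j))$. Differentiating the risk gives
$$\partial_i\mathbb L(s)=\sum_j(c_{ij}-c_{ji}),\qquad c_{ij}=\tfrac12k(s_i-s_j)\Big(P_j\tilde Q_i\,e^{\Lambda(s_i-s_j)}-P_i\tilde Q_j\Big). \tag{9}$$

**Lemma 13** *Given a non-logit link, a regular loss and a push function, there is a distribution on $\mathcal X=\{0,1,1'\}$ or $\{0,1,1',2\}$ with a unique normalised minimiser $s^\circ$, such that:*

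*(a) $(P_{1'},Q_{1'})=2(P_1,Q_1)$ and $s^\circ_1=s^\circ_{1'}$;*

*(b) the differences $s^\circ_i-s^\circ_j$, over ordered pairs of distinct points of $\mathcal X\setminus\{1'\}$, are nonzero and pairwise distinct;*

*(c) at $s^\circ$, we have $c_{i0}\ne0$ for every $i\ne0$.*

**Proof** We first take $g(u)=u$, for which the masses need not be normalised, and omit the point $1'$. Here $c_{ij}$ has the sign of $\Lambda(s_i-s_j)-(\rho_i-\rho_j)$.

*Case 1: $\Lambda$ is not odd.* The set $\mathcal O=\{v:\Lambda(v)\ne-\Lambda(-v)\}$ is open and nonempty. On $\{0,1\}$, let $P=(1,\epsilon r)$ and $Q=(1,\epsilon)$. The risk of a normalised scorer is a constant plus $\epsilon C_r(s_1)$, so $C_r$ has a minimiser by Lemma 11.

The function $r\mapsto\min C_r$ is concave, and each minimiser $v$ supplies the supergradient $\phi(v)$. As $\phi$ is injective, the minimiser is unique wherever this function is differentiable. Choose such an $r\ne1$ with $\log r\in\Lambda(\mathcal O)$, and let $v_1$ be the minimiser. It is nonzero, since $C_r'(0)=(r-1)\phi'(0)\ne0$.

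Stationarity gives $c_{10}=c_{01}$. If both vanished, we would have $\Lambda(v_1)=\log r=-\Lambda(-v_1)$. The first equality puts $v_1$ in $\mathcal O$, and the second then contradicts this. So (b) and (c) hold for every $\epsilon>0$.

*Case 2: $\Lambda$ is odd.* Since $\Lambda$ is continuous and not linear, there are $v_1,v_2$ with
$$\Lambda(v_1)-\Lambda(v_2)\ne\Lambda(v_1-v_2). \tag{10}$$
This condition is open, so we may take $\pm v_1,\pm v_2,\pm(v_1-v_2)$ to be distinct and nonzero. Put $r_i=e^{\Lambda(v_i)}$. On $\{0,1,2\}$, let $P=(1,\epsilon r_1,\epsilon r_2)$. Choose $Q$ within $\epsilon^2$ of $(1,\epsilon,\epsilon)$, at a point of differentiability of the concave function
$$Q\mapsto\min_s\sum_jQ_jF_s(j).$$

All minimisers then have the same vector $F_s$, namely the gradient of this function. That vector determines $s$ up to translation: if $s-s'$ is not constant and is maximal at $j$, then $F_s(j)>F_{s'}(j)$. So the normalised minimiser $s^\circ$ is unique.

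Uniformly on the compact set of Lemma 11,
$$\mathbb L(s)=\phi(0)+\epsilon\,[C_{r_1}(s_1)+C_{r_2}(s_2)]+O(\epsilon^2).$$
By Equation 2, $s^\circ\to(0,v_1,v_2)$ as $\epsilon\to0$. For small $\epsilon$, therefore, (b) holds, and Equation 10 holds with $s_i^\circ$ in place of $v_i$.

As $\Lambda$ is odd, $J_{ij}=c_{ij}-c_{ji}$ has the sign of $c_{ij}$. Stationarity gives $J_{10}=J_{21}=-J_{20}$. If this common value were zero, then
$$\Lambda(s_1^\circ)-\Lambda(s_2^\circ)=\rho_1-\rho_2=\Lambda(s_1^\circ-s_2^\circ),$$
a contradiction. So (c) holds.

*Splitting the point $1$.* In either case, divide both masses of the point $1$ between $1$ and $1'$ in the ratio $1:2$. In the term of order $\epsilon$ in the risk, the summand $C(s_1)$ belonging to this point becomes $\frac13C(s_1)+\frac23C(s_{1'})$. Since $C$ has the unique minimiser $v_1$, all normalised minimisers satisfy $s_1,s_{1'}\to v_1$ as $\epsilon\to0$.

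Given such a minimiser $s$, let $z=|s_1-s_{1'}|$. Let $s'$ and $s''$ give both copies the score $s_1$ and $s_{1'}$ respectively, leaving the other scores unchanged. Then
$$\mathbb L(s)-\tfrac13\mathbb L(s')-\tfrac23\mathbb L(s'')=P_1Q_{1'}\,[\phi(z)+\phi(-z)-2\phi(0)].$$
The bracket vanishes at $z=0$. As $k$ is constant near $0$, its derivative for small $z>0$ is $\frac12k(0)(e^{\Lambda(z)}-e^{\Lambda(-z)})>0$. Optimality of $s$ thus forces $z=0$ when $\epsilon$ is small.

On scorers with $z=0$, the risk is that of the unsplit distribution. So uniqueness, (b) and (c) are preserved, and (a) holds.

*General $g$.* Normalise $P$, and call the negative masses just constructed $\bar Q$. Define $Q_j=\kappa\bar Q_j/g'(F_{s^\circ}(j))$, where $\kappa>0$ normalises $Q$. By convexity, the push risk satisfies
$$\mathbb L(s)-\mathbb L(s^\circ)\ge\kappa\sum_j\bar Q_j\,[F_s(j)-F_{s^\circ}(j)]>0$$
for every normalised $s\ne s^\circ$. So $s^\circ$ remains the unique normalised minimiser, and (b) is unchanged. Property (a) persists because $F_{s^\circ}(1)=F_{s^\circ}(1')$. Property (c) persists because $\tilde Q=\kappa\bar Q$. ■
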